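\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,xspace}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\steal}{\textsc{BoundedSteal}\xspace}
\newcommand{\grow}{\textsc{GrowingCubes}\xspace}

\begin{document}

\title{The Communication Overhead of Dynamic Scheduling for Matrix Multiplication under Unknown and Varying Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic scheduler has to place tasks before it knows how much work each processor will perform. For the outer product, Beaumont and Marchal estimated the resulting communication volume by a mean field approximation. Their estimate exceeds the standard lower bound by a factor that grows with the number of tasks per processor. We show that this factor can be removed, even if speeds vary arbitrarily over time. A deterministic strategy always stays within a factor $32$ of the lower bound. A randomized strategy has expected ratio $1+o(1)$ when the number $p$ of processors and the average load tend to infinity, provided that no load exceeds a constant times the average and that speeds are independent of its random choices. Without the assumption on loads, for large $p$ and at least polylogarithmic average load, the best possible worst-case additive overhead is a $(\log p)^{-\Theta(1)}$ fraction of the lower bound for identical processors. All the results also hold for classical matrix multiplication.
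\end{abstract}

\section{Introduction}

On a large shared platform, the speed of a processor is hard to predict and may change during a computation. Runtime systems therefore hand out tasks on demand. This balances the load, but it complicates data reuse. In an outer product, a processor should receive a square of tasks, and the scheduler learns the right size for this square only at the end. In the meantime, all the squares must be able to grow until they fill the domain.

Beaumont and Marchal~\cite{BM} studied this problem for vectors of $n$ blocks and $p$ processors with constant relative speeds of order $1/p$. Their strategy sends random rows and columns to each processor, and turns to random tasks when a fraction $e^{-\beta}$ of the work remains. Their main result, Theorem~6, estimates the ratio of the communication volume $V$ to a lower bound $\LB$. It rests on a differential equation whose validity is checked by simulation. For equal speeds, the leading terms of the estimate are\footnote{We use the factor $n$ of their Lemma~5. Their Theorem~6 prints $n^2$, which gives a larger value.}
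\[
\sqrt\beta+e^{-\beta}\,n/\sqrt p .
\]
The minimum of this expression is of order $\sqrt{\log(n^2/p)}$, which is unbounded.

Our goal is to determine how close to $\LB$ a dynamic strategy can get. We let processors request tasks in an arbitrary order, fixed independently of the random choices of the scheduler. We work in a fixed dimension $d\ge2$, where $d=2$ is the outer product and $d=3$ is matrix multiplication. Let $2\le p\le n^d$, and set
\[
s=n/p^{1/d},\qquad H=n^{d-1}p^{1/d}.
\]
The average load is $s^d$, and $\LB=dH$ when loads are equal. We prove three results.
\begin{itemize}
\item A deterministic strategy guarantees $V\le32\,\LB$ (Theorem~\ref{th.steal}).
\item A randomized strategy guarantees
\[
\E V\le \LB+O\Big(H\big((\log p)^{-1/(5d)}+s^{-1/2}\big)\Big)
\]
(Theorem~\ref{th.grow}). If all loads are $O(n^d/p)$, as in the analysis of~\cite{BM}, the ratio $\E V/\LB$ tends to $1$ as $p,s\to\infty$.
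\item This overhead is optimal up to the exponent of the logarithm. If $p$ is large and $s\ge(\log p)^9$, every strategy has $\E V\ge\LB+H(\log p)^{-40d}$ for some order of requests. For the same loads, an offline allocation has overhead at most $Hp^{-1/d+o(1)}$ (Theorem~\ref{th.lower}).
\end{itemize}
Section~\ref{outer} presents the strategies and their analysis, starting from the outer product. Section~\ref{matmul} draws the consequences for matrix multiplication.

\section{Related work}

We first recall what is known about the allocation problem, and then the methods on which our proofs draw.

\subsection{Static partitions and runtime schedulers}

When loads are known, the problem is to partition a square or a cube into zones of given sizes. For the square, the ratio $7/4$ of~\cite{BBRR} was lowered to $5/4$ by Nagamochi and Abe~\cite{NA}, and to $2/\sqrt3$ by Beaumont, Eyraud-Dubois and Lambert~\cite{NRRP}. The latter authors obtained $5/6^{2/3}$ for the cube~\cite{cuboid}. Constant speeds could be measured and then passed to such an algorithm, but varying speeds do not reveal the final loads. Static, dynamic and hybrid strategies are compared experimentally in~\cite{hybrid}.

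The closest guarantees for dynamic schedulers concern the cache misses of work stealing. Frigo and Strumpen~\cite{FS} cut a recursive execution order into segments and sum a concave cost over them; see also~\cite{CR,GNS}, and~\cite{Bader} for space-filling orders. These bounds depend on the number of processors or of steals rather than on individual loads, and they do not give a sharp leading constant. Our deterministic strategy uses the same segment accounting. It combines the usual rule of stealing half with a doubling rule, which allows us to charge each segment to an individual load. We know of no earlier dynamic strategy with ratio $1+o(1)$ under arbitrarily varying speeds.

\subsection{Theoretical studies of random packings}

Our randomized strategy keeps two ideas from~\cite{BM}: a processor extends its index sets step by step, and a separate phase handles the last tasks. Its division into short rounds follows R\"odl's nibble~\cite{Rodl}. Its analysis through local independence is in the spirit of Spencer~\cite{Spencer}. Both techniques have been used online for edge coloring~\cite{BGW,KLSST}. Here, the objects being packed keep growing after they have been placed.

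The lower bound uses the stability of the Loomis--Whitney inequality, proved by Ellis, Friedgut, Kindler and Yehudayoff~\cite{EFKY}, and the polynomial designs of Nisan and Wigderson~\cite{NW}. It recovers a large structure from a small disclosed part, as in the counting method of Kleitman and Winston~\cite{KW}.

\section{Dynamic strategies for the outer product and its generalization}
\label{outer}

\subsection{Problem definition}

The outer product of two vectors of $n$ blocks has one task for each pair in $[n]^2$, where $[n]=\{1,\dots,n\}$. A processor needs one block for each row and each column in which it has a task. More generally, we consider $N=n^d$ tasks indexed by $[n]^d$. The cost of a set $S$ of tasks is
\[
c(S)=\sum_{a=1}^d|\pi_a(S)|,
\]
where $\pi_a$ deletes coordinate $a$. This function is monotone and subadditive. A \emph{cube} of side $m$ is a product of $d$ sets of size $m$, its \emph{index sets}, which need not be intervals.

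There are $p$ processors $P_1,\dots,P_p$, with $2\le p\le N$. A \emph{request sequence} is a word of length $N$ over the processors. A \emph{strategy} knows $d$, $n$ and $p$. It must answer each request with an unallocated task before it sees the next request. Thus no processor waits while a task is available. As in~\cite{BM}, tasks are identical, processors keep the data they receive, and communications overlap computations. The request sequence is then determined by the speeds, whether or not they are constant. It is fixed independently of the random choices of the strategy.

The \emph{load} $w_k$ of $P_k$ is its number of requests, and its \emph{zone} $S_k$ is the set of tasks it receives. The communication volume is $V=\sum_kc(S_k)$. Put $\theta=1-1/d$. The Loomis--Whitney inequality~\cite{LW} states that $\prod_a|\pi_a(S)|\ge|S|^{d-1}$. Hence $c(S)\ge d|S|^\theta$, and
\[
V\ge\LB:=d\sum_kw_k^\theta .
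\]
This is the bound used in~\cite{BM}. We have $H=N/s=ps^{d-1}$, and $\LB\le dH$ by concavity. Throughout, $\log$ is in base $2$. Implicit constants, and the meaning of ``$p$ is large'', depend only on $d$.

\subsection{Design of the dynamic strategies}

\paragraph{A deterministic strategy.}
The strategy \steal takes a list of disjoint cubes as input. When it is used alone, the list consists of $[n]^d$. We identify each cube with some $[m]^d$ and order its tasks recursively: cut a longest side into two parts as equal as possible, and list the first sub-box before the second. An \emph{interval} is a set of consecutive tasks of one cube.

Each processor has a \emph{stock}, which is an interval of unallocated tasks and is initially empty. Stocks are only bookkeeping at the master, since data is sent when a task is allocated. Algorithm~\ref{alg.steal} never lets a processor stock more tasks than it has requested so far.

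\begin{algorithm}[htbp]
\DontPrintSemicolon
\If{the stock of $P_k$ is empty}{
 \eIf{some cube has $u>0$ tasks that were never stocked}{
  Move the first $\min(q,u)$ of them to the stock of $P_k$\;
 }{
  Choose a largest stock, and let $u$ be its size\;
  Move its last $\min(q,\lceil u/2\rceil)$ tasks to the stock of $P_k$\;
 }
}
Remove the first task from the stock of $P_k$ and allocate it to $P_k$\;
\caption{\steal, on the $q$th request of $P_k$.}
\label{alg.steal}
\end{algorithm}

\paragraph{A randomized strategy.}
To approach ratio $1$, most zones must be nearly cubes whenever their processors stop. The strategy \grow extends a zone by trying many random indices and keeping one that leads to unused tasks. For bounded $p$, it simply runs \steal. For large $p$, its parameters are
\[
t=\big\lfloor(\log p)^{1/(2d+1)}\big\rfloor,\quad R=t^2,\quad D=R^{R^{d-1}+1},\quad
g=\lceil s/t\rceil,\quad K=\lfloor n/g\rfloor,\quad G=K^d .
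\]
We divide $[Kg]^d$ into $G$ \emph{cells} of side $g$, indexed by $[K]^d$. With $\varepsilon=1/t+1/s$, we have
\begin{equation}\label{eq.param}
g\le s,\qquad g\le\varepsilon s,\qquad K\ge\lfloor p^{1/d}\rfloor,\qquad Gg^{d-1}\le N/g\le tH .
\end{equation}

In Phase~1, each processor works through successive \emph{jobs}. A job consists of the steps
\[
(1,1),\dots,(d,1),\ (1,2),\dots,(d,2),\ \dots,\ (1,R),\dots,(d,R).
\]
Step $(a,j)$ selects the $j$th index of the job on axis $a$ among $D$ \emph{candidates}. All candidates are independent and uniform in $[K]$. The \emph{face} of a candidate is the list of cells obtained by combining it with the indices that the job has already selected on the other axes. Counted with multiplicity, the size of a face depends only on $(a,j)$ and is at most $j^{d-1}$. The first $d-1$ steps have empty faces. The cells of the selected face are the \emph{targets} of the step. After step $(d,j)$, the job has had $j^d$ targets.

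A global counter $\tau$, initially $0$, counts targets and groups the steps into \emph{rounds}. A cell is \emph{clear} in round $i$ if it was not a target in an earlier round. Algorithm~\ref{alg.grow} gives the details.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\While{the cells reserved for $P_k$ contain no unallocated task}{
 Consider the next step of $P_k$, starting a new job if necessary\;
 Add the size of a face of this step to $\tau$\;
 \lIf{$\tau>(1-1/R)G$}{switch to Phase 2 without performing the step}
 The step belongs to round $i=\lceil R\tau/G\rceil$\;
 Select the first candidate whose face has only cells clear in round $i$, or the first candidate if there is none\;
 \ForEach{target $z$ of the step}{
  \eIf{$z$ has never been reserved}{reserve $z$ for $P_k$\;}{
   reserve for $P_k$ a uniformly random cell never reserved before (a \emph{miss})\;}
 }
}
Allocate to $P_k$ an unallocated task of its reserved cells\;
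\caption{Phase 1 of \grow, on a request of $P_k$.}
\label{alg.grow}
\end{algorithm}

Two features of this algorithm matter for the analysis. First, the request sequence alone determines which steps are performed and in which rounds. Second, the targets do not depend on the cells drawn after misses.

Phase~2 cancels all reservations. Let $U\subseteq[K]^d$ be the set of cells that still contain an unallocated task. While $|U|>G/R$, we remove from $U$ a cube of side $t$, which exists by Lemma~\ref{lem.dense} below. It corresponds to a cube of tasks of side $tg$. We form a list from these cubes, the cells left in $U$, and the \emph{border cells} $[K+1]^d\setminus[K]^d$, padded with fictitious tasks. We run \steal on this list, counting requests from zero. If it returns a task that is fictitious or was allocated in Phase~1, we discard the task and repeat the request.

\subsection{Theoretical analysis of the deterministic strategy}

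We first bound the cost of an interval, and then sum over the intervals that are moved to stocks.

\begin{lemma}\label{lem.interval}
An interval of $m$ tasks costs at most $4dm^\theta$.
\end{lemma}

\begin{proof}
Each cut leaves at least one third of the side in each part. By induction, the sides $x_1,\dots,x_d$ of any box of the recursion lie in $[y,3y]$ for some $y$. Thus $x_a/y+3y/x_a\le4$. Averaging over $a$ and using the arithmetic-geometric mean inequality gives
\[
\Big(\frac1d\sum_ax_a\Big)\Big(\frac1d\sum_a\frac1{x_a}\Big)\le\frac43 .
\]
If the box has $v$ tasks, the first factor is at least $v^{1/d}$. Its cost $v\sum_a1/x_a$ is therefore at most $\frac43dv^\theta$.

Let $m\ge2$, and take the smallest box of the recursion containing the interval. The interval consists of a suffix of its first sub-box and a prefix of its second, of sizes $m_1+m_2=m$. The smallest box containing the prefix has at most $3m_2$ tasks, because it is a single task or its first sub-box lies in the prefix. The suffix is handled symmetrically. The cost is at most
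\[
\tfrac43d\,3^\theta(m_1^\theta+m_2^\theta)\le\tfrac43d\,3^\theta2^{1-\theta}m^\theta\le4dm^\theta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.steal}
Run \steal on disjoint cubes $C_1,\dots,C_b$. If each $P_k$ makes $v_k$ requests, with $\sum_kv_k\le\sum_i|C_i|$, the volume is at most
\[
28d\sum_kv_k^\theta+4d\sum_i|C_i|^\theta .
\]
\end{lemma}

\begin{proof}
Call each interval moved to a stock a \emph{chunk}. A zone is covered by the chunks of its processor. By Lemma~\ref{lem.interval}, it suffices to bound the sum of $|I|^\theta$ over all chunks $I$. Note that once stealing has begun, the largest stock size never increases. There are three kinds of chunks.

\emph{Chunks of size $q$, taken on a $q$th request.} If part of such a chunk is stolen, all stocks are smaller than $q$ from then on, so its processor takes no further chunk of this kind. Otherwise, its next chunk comes at request $2q$. The sizes of these chunks therefore at least double for each processor. They contribute at most $\sum_kv_k^\theta/(1-2^{-\theta})$.

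\emph{Other chunks taken from a cube.} Such a chunk exhausts the cube. These chunks contribute at most $\sum_i|C_i|^\theta$.

\emph{Other stolen chunks.} Consider those taken when $2^j\le u<2^{j+1}$. Each has size $\lceil u/2\rceil\le2^j$ and leaves its victim with fewer than $2^j$ tasks. From the first of them on, every thief also ends its request with fewer than $2^j$ tasks in stock. So their number is at most the number of stocks of size at least $2^j$ just before the first one, which is at most $|\{k:v_k\ge2^j\}|$. Summing over $j$, they contribute at most $\sum_kv_k^\theta/(1-2^{-\theta})$.

We conclude by noting that $2/(1-2^{-\theta})<7$ for $\theta\ge1/2$.
\end{proof}

For the single cube $[n]^d$, we have $dN^\theta\le\LB$. This gives our first result.

\begin{theorem}\label{th.steal}
For every request sequence, \steal satisfies $V\le32\,\LB$.
\end{theorem}

\subsection{Theoretical analysis of the randomized strategy}

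Fix a request sequence and let $p$ be large. The main point is to show that few targets are misses.

We ignore jobs without targets, so there are at most $G$ jobs. We draw all $RD$ candidates of a job on each axis in advance. The product of these $d$ lists is the \emph{footprint} of the job. It has $f=(RD)^d$ positions, each of which holds a uniformly distributed cell. Set
\[
\zeta=(4f^2)^{2R+2}/K .
\]
Since $R\log f=O(t^{2d}\log t)=o(\log p)$, we have $f^2\zeta\le p^{-1/d+o(1)}$.

We will also run the selection rule on a subset of the jobs, keeping the round of every step unchanged. In such an execution, the \emph{label} $\ell(z)$ of a cell is the first round in which it is a target, or $\infty$ if there is none. Rounds before $i$ have at most $(i-1)G/R$ targets. Round $i$ has at most $G/R+R^{d-1}\le2G/R$ targets. By symmetry under permutations of each axis, all labels have the same law. Hence, for $1\le i<R$,
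\begin{equation}\label{eq.label}
\Pr(\ell(z)\ge i)\ge\frac{R-i+1}R,\qquad \Pr(\ell(z)=i)\le\frac2R .
\end{equation}
Two cells are \emph{adjacent} if they lie in a common footprint. Influence travels slowly in the resulting graph.

\begin{lemma}\label{lem.local}
Consider two executions that share some jobs, with the same candidates and rounds. Suppose that a shared job targets $z$ in round $i$ in only one of them. Then a path of length at most $i$, through footprints of shared jobs, joins $z$ to a cell that an unshared job targets before round $i$.
\end{lemma}

\begin{proof}
The job has made different selections by round $i$. So some cell $z'$ of its footprint was a target, in some round $i'<i$, in only one execution. If it was the target of an unshared job, we are done. Otherwise we apply induction to $z'$ and $i'$.
\end{proof}

\begin{lemma}\label{lem.indep}
Fix a subset of the jobs and $f$ distinct cells. With probability at least $1-f^2\zeta$, these cells are at pairwise distance more than $R$. Moreover, the joint law of their labels is within total variation distance $f^2\zeta$ of the product of its marginals.
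\end{lemma}

\begin{proof}
Let $\omega$ and $\omega'$ be independent draws of all the candidates. Let $\Gamma$ be the graph obtained by giving each job the union of its two footprints. For cells $z\ne z'$, let $\mu(z,z')$ be the expected number of jobs whose union contains both.

For two given positions to hold $z$ and $z'$, at least $d+1$ independent candidates must take prescribed values. Therefore
\[
\mu(z,z')\le G\,\frac{(2f)^2}{K^{d+1}}=\frac{4f^2}K,
\qquad
\sum_{z'\ne z}\mu(z,z')\le G\cdot\frac{2f}G\cdot2f=4f^2 .
\]
A shortest path uses distinct jobs, and these are independent. So $z$ and $z'$ are at distance $j$ in $\Gamma$ with probability at most $(4f^2)^j/K$. Summing over $j$,
\begin{equation}\label{eq.dist}
\Pr\big(\mathrm{dist}_\Gamma(z,z')\le2R+1\big)\le\zeta .
\end{equation}
This proves the first claim.

Now fix a set $Z$ of cells and a cell $z\notin Z$. Let $B$ be the ball of radius $R$ around $Z$ in the graph of $\omega$. Define $\omega''$ as follows. A job takes its candidates from $\omega'$ if both its footprints avoid $B$, and from $\omega$ otherwise.

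The draw $\omega''$ has the same law as $\omega$. To see this, condition on $B$, on the set of jobs that meet $B$ in $\omega$, and on their candidates in $\omega$. The other jobs are then independent in $\omega$, each conditioned to avoid $B$. Replacing such a job by an independent draw whenever that draw avoids $B$ preserves this conditional law.

By Lemma~\ref{lem.local}, the labels on $Z$ agree in $\omega''$ and $\omega$. By the same lemma, the label of $z$ agrees in $\omega''$ and $\omega'$ unless $z$ is within distance $R$, in $\Gamma$, of a job whose union meets $B$. In that case $\mathrm{dist}_\Gamma(z,Z)\le2R+1$. By~\eqref{eq.dist}, the pair $(\ell_{\omega''}(Z),\ell_{\omega''}(z))$ thus equals the independent pair $(\ell_\omega(Z),\ell_{\omega'}(z))$, except with probability at most $|Z|\zeta$. Adding the $f$ cells one at a time proves the second claim.
\end{proof}

Call a target a \emph{repeat} if it equals an earlier target, in the same round or not.

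\begin{lemma}\label{lem.repeat}
The expected number of repeats is $O(G\log R/R)$.
\end{lemma}

\begin{proof}
Fix a job $x$, one of its steps, of round $i$, and a position in the face of this step. We bound the probability that the target in this position is a repeat. Labels and distances refer to the execution without $x$, which is independent of the candidates of $x$.

Except with probability at most $d(RD)^2/K$, the candidates of $x$ are distinct on each axis. Condition on such candidates. Then the footprint of $x$ has $f$ distinct cells. Since each face involves a new candidate, all the faces examined by $x$ are pairwise disjoint.

Suppose that these $f$ cells are at pairwise distance more than $R$. When $x$ examines a cell $z$ in a round $i'$, it has not targeted $z$ before. By Lemma~\ref{lem.local}, up to and including round $i'$, the other jobs target $z$ in the same rounds with and without $x$. This has two consequences. The job $x$ behaves as if the test ``$z$ is clear in round $i'$'' were replaced by ``$\ell(z)\ge i'$''. Also, a target of $x$ in round $i$ is not a repeat if its label exceeds $i$.

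Consider this modified rule with independent labels satisfying~\eqref{eq.label}. Given the earlier steps of $x$, the $D$ faces of our step have fresh independent labels. All of them fail the test with probability at most
\[
\big(1-R^{-R^{d-1}}\big)^D\le e^{-R}.
\]
Otherwise, all we know about the label of our target is that it is at least $i$. It then equals $i$ with probability at most $2/(R-i+1)$.

By Lemma~\ref{lem.indep}, the target is therefore a repeat with probability at most
\[
\frac2{R-i+1}+e^{-R}+\frac{d(RD)^2}K+2f^2\zeta\le\frac4{R-i+1}.
\]
We sum this bound over the at most $2G/R$ targets of each round.
\end{proof}

A cell drawn after a miss may cause a later miss. The next computation, a variant of the lost boarding pass puzzle, shows that these cascades are short.

\begin{lemma}\label{lem.miss}
The expected number of misses is $O(G(\log R)^2/R)$.
\end{lemma}

\begin{proof}
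Condition on the sequence of targets, which has length at most $(1-1/R)G$. Let $e_j\in\{0,1\}$ indicate that target $j$ is a repeat, and let $E=\sum_je_j$. Let $m_j$ be the probability that target $j$ is a miss, and put $y_j=\sum_{i\le j}m_i/(G-i+1)$.

A miss at target $i$ draws among $G-i+1$ cells. A target that is not a repeat can be a miss only if it was drawn earlier. Hence $m_j\le e_j+y_{j-1}$, and
\[
(G-j+1)y_j\le(G-j+2)y_{j-1}+e_j .
\]
By induction, $y_j\le E/(G-j+1)$. It follows that $\sum_jm_j\le E(1+\ln R)$, and Lemma~\ref{lem.repeat} concludes the proof.
\end{proof}

We can now bound the volumes $V_1$ and $V_2$ of the two phases, each counted as if processors started it with no data.

\begin{lemma}\label{lem.phase1}
$\E V_1\le\LB+O(\varepsilon^\theta H)$.
\end{lemma}

\begin{proof}
Let $j_k$ be the largest number of indices selected on an axis by the last job of $P_k$, or $0$ if it has none. A step $(a,j)$ is performed only after $(j-1)^d$ cells of its job have been used up. Thus $j_kg\le w_k^{1/d}+g$. By concavity, $\sum_kw_k^{i/d}\le ps^i$ for $0\le i\le d$. The binomial formula and~\eqref{eq.param} then give
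\begin{equation}\label{eq.last}
d\sum_k(j_kg)^{d-1}\le\LB+O(pgs^{d-2})\le\LB+O(\varepsilon H).
\end{equation}
The targets of a job lie in the product of its selected indices, so~\eqref{eq.last} bounds the cost of the targets of the last jobs.

There are at most $G/R^d$ other jobs, and the targets of each cost at most $d(Rg)^{d-1}$. Their total is at most $dH/t$. Each miss adds at most $dg^{d-1}$. By Lemma~\ref{lem.miss} and~\eqref{eq.param}, misses add $O(H(\log t)^2/t)$ in expectation. All the error terms are $O(\varepsilon^\theta H)$.
\end{proof}

Phase~2 relies on the following form of a theorem of Erd\H{o}s~\cite{Erdos}. We include its standard proof.

\begin{lemma}\label{lem.dense}
Every $U\subseteq[K]^d$ with $|U|>G/R$ contains a cube of side $t$.
\end{lemma}

\begin{proof}
Draw $t$ independent uniform indices on each axis. Given the indices on the other axes, using $t$ indices instead of one raises the probability that the product lies in $U$ to the power $t$. By Jensen's inequality, applied once per axis, the whole product lies in $U$ with probability at least $R^{-t^d}=p^{-o(1)}$. Two indices on the same axis coincide with probability at most $dt^2/K$, which is smaller.
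\end{proof}

\begin{lemma}\label{lem.phase2}
$V_2=O(\varepsilon^\theta H)$.
\end{lemma}

\begin{proof}
Phase~1 leaves at most $G/R+R^{d-1}$ cells unreserved, and there are $O(K^{d-1})=O(G/R)$ border cells. An unfinished reserved cell comes from the last step of its processor. By~\eqref{eq.last}, such cells contain at most $g\sum_k(j_kg)^{d-1}=O(gH)=O(\varepsilon N)$ tasks. So the list of Phase~2 contains $W=O(\varepsilon N)$ tasks, including those that will be discarded.

We apply Lemma~\ref{lem.steal}, where $v_k$ includes the repeated requests. By concavity,
\[
\sum_kv_k^\theta\le p^{1/d}W^\theta=O(\varepsilon^\theta H).
\]
In $\sum_i|C_i|^\theta$, the cubes of side $tg$ contribute at most $W/(tg)\le W/s=O(\varepsilon H)$. The $O(G/R)$ single cells contribute $O(Gg^{d-1}/R)=O(H/t)$.
\end{proof}

\begin{theorem}\label{th.grow}
For every fixed request sequence, \grow satisfies
\[
\E V\le\LB+O\Big(H\big((\log p)^{-1/(5d)}+s^{-1/2}\big)\Big).
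\]
In particular, if every load is at most $\kappa N/p$, then
\[
\frac{\E V}{\LB}\le1+O\Big(\kappa^{1/d}\big((\log p)^{-1/(5d)}+s^{-1/2}\big)\Big).
\]
\end{theorem}

\begin{proof}
For bounded $p$, the first bound follows from Theorem~\ref{th.steal}. For large $p$, add Lemmas~\ref{lem.phase1} and~\ref{lem.phase2}, and use $\theta\ge1/2$ and $\theta/(2d+1)\ge1/(5d)$. For the second bound, note that $\LB\ge dN/(\kappa N/p)^{1/d}=dH\kappa^{-1/d}$.
\end{proof}

\subsection{A lower bound for all dynamic strategies}

We now show that the slow convergence in Theorem~\ref{th.grow} cannot be avoided. The idea is the following. At any moment, a few fast processors might take over the rest of the work. A nearly optimal strategy must therefore keep the unallocated tasks close to a union of a few large cubes, which has a short description. It must also keep the other zones close to cubes. Together, these two properties would allow us to describe the order of the requests with too few bits.

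We use the following result~\cite[Corollary~3]{EFKY}. If a finite set $S\subset\mathbb Z^d$ satisfies $|S|\ge(1-\delta)\big(\prod_a|\pi_a(S)|\big)^{1/(d-1)}$, then there is a product $B$ of $d$ finite sets with $|S\triangle B|=O(\delta|S|)$.

\begin{lemma}\label{lem.stable}
Let $S\subseteq[n]^d$ have $m^d$ tasks, for an integer $m\ge1$, and let $c(S)=(1+\eta)dm^{d-1}$. Then some cube $B\subseteq[n]^d$ of side $m$ satisfies $|S\triangle B|=O(\sqrt\eta\,m^d)$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is smaller than a suitable constant. The numbers $x_a=|\pi_a(S)|/m^{d-1}$ have sum $d(1+\eta)$ and product between $1$ and $(1+\eta)^d$. Hence $\sum_a(x_a-1-\ln x_a)\le d\eta$, which gives $x_a=1+O(\sqrt\eta)$.

The cited result provides $B=I_1\times\dots\times I_d$ with $|S\triangle B|=O(\eta m^d)$, and we may take $I_a\subseteq[n]$. Since $|S\cap B|\le|\pi_a(S)|\,|I_a|$, we get $|I_a|\ge(1-O(\sqrt\eta))m$ for every $a$. Since $|B|\le(1+O(\eta))m^d$, we also get $|I_a|\le(1+O(\sqrt\eta))m$. It remains to add or remove indices until each $I_a$ has size $m$.
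\end{proof}

\paragraph{The request sequences.}
Assume that $p$ is large and $s\ge(\log p)^9$. Let $\lambda=\lceil\log p\rceil$, let $r$ be a prime in $[\lambda^5,2\lambda^5]$, and set
\[
T=\lambda^7,\qquad M=T+r,\qquad L=\lambda^{25},\qquad h=\lfloor s/M\rfloor .
\]
Then $h\ge\lambda$ and $h=\Theta(s/\lambda^7)$. We call the first $p_0=\lfloor p/2\rfloor$ processors \emph{small}. They work in $M$ \emph{stages}. In stage $i$, each of them brings its number of requests to $(ih)^d$. In total, they request at most $N/2$ tasks.

Each stage is divided into consecutive \emph{slots}. A processor makes all its requests of the stage in one slot, and processors sharing a slot go in index order. The slots are assigned as follows.
\begin{itemize}
\item A stage $i\le T$ has two slots. Processor $P_k$ uses slot $\xi_{k,i}$, for a matrix $\xi\in\{0,1\}^{p_0\times T}$.
\item A stage $i>T$ has $r$ slots. Processor $P_k$ uses slot $F_k(i\bmod r)$, where the $F_k$ are fixed distinct polynomials of degree less than $\lambda$ over $\mathbb F_r$. Two processors thus share a slot in fewer than $\lambda$ of these $r$ stages.
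\end{itemize}
There are $Q=2T+r^2=O(\lambda^{10})$ slots. For $1\le q\le Q$, the sequence $\sigma(\xi,q)$ begins with the first $q$ slots. Then new, \emph{large} processors make $(Lh)^d$ requests each, for as long as this is possible. One \emph{extra} processor requests the remaining tasks. There are $O(p\lambda^{-18d})$ large processors, so $p$ processors suffice.

\begin{lemma}\label{lem.encode}
For every strategy, some $\sigma(\xi,q)$ has $\E V\ge\LB+H(\log p)^{-40d}$.
\end{lemma}

\begin{proof}
Suppose not. Draw $\xi$ uniformly, and run the strategy on the $Q$ sequences $\sigma(\xi,q)$ with the same random bits. These runs agree on their common slots.

\emph{Approximation by cubes.} In each run, apply Lemma~\ref{lem.stable} to the nonempty zone $S_k$ of each small or large processor. Let $\eta_k$ be its parameter and $B_k$ its cube. A \emph{defect} is a triple consisting of a run, a processor $P_k$ and a task of $S_k\triangle B_k$. For the extra processor, we set $B_k=\emptyset$.

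All sides are at most $Lh$, so $\sum_k\eta_kw_k\le Lh(V-\LB)$. By the Cauchy--Schwarz inequality, a run has at most
\[
O\Big(\sqrt{N\,Lh\,(V-\LB)}\Big)+(Lh)^d
\]
defects. Since $LhH\le\lambda^{18}N$, the expectation of this number is $O(N\lambda^{9-20d})+(Lh)^d$.

\emph{Sampling.} On each axis $a$, keep each index independently with probability $\lambda/h$, and let $X_a$ be the set of kept indices. The tasks of $X=X_1\times\dots\times X_d$ are called \emph{sampled}. With probability $1-o(1)$, the following three properties hold.
\begin{enumerate}
\item[(a)] At most $p/\lambda^3$ defects involve a sampled task. Indeed, $N(\lambda/h)^d=O(p\lambda^{8d})$, so the expected number over all runs is $O(p\lambda^{19-12d}+\lambda^{10+26d})=O(p/\lambda^5)$.
\item[(b)] Each $|X_a|$ is at most $p$, and each index set of a chosen cube of side $m$ has at most $6\lambda m/h$ kept indices. The first bound follows from $\E|X_a|=O(p^{1/d}\lambda^8)$. By Chernoff's inequality, the second fails with probability at most $2^{-6\lambda}$ for each of at most $dpQ$ sets.
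\item[(c)] For a small processor $P_k$, let $B_{k,i}$ be its cube in the run whose slots end with stage $i$, and give $B_{k,0}$ empty index sets. On every axis, $B_{k,i}$ has a kept index that $B_{k,i-1}$ lacks. Indeed, there are at least $h$ indices to choose from, so each of these at most $dpM$ conditions fails with probability at most $e^{-\lambda}$.
\end{enumerate}
We can therefore fix the random bits and the sets $X_a$ so that (a)--(c) hold for at least half of the matrices $\xi$. We will encode each of these matrices in $O(p\lambda^6)$ bits. This is a contradiction, because there are at least $2^{p_0\lambda^7-1}$ of them. By (b), a kept index or a sampled defect takes $O(\lambda)$ bits.

\emph{Encoding the slot of each sampled task.} We write down all sampled defects. For each run, we also write the kept indices of the cube of each large processor. This takes
\[
O(p)+O\big(Q\cdot p\lambda^{-18d}\cdot L\lambda\cdot\lambda\big)=O(p\lambda)
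\]
bits. It determines the sampled tasks of the large and extra processors in run $q$. These are exactly the sampled tasks not allocated in the first $q$ slots. So the decoder knows in which slot, if any, each sampled task is allocated. From now on, we consider the run with all $Q$ slots.

\emph{Rows and columns.} Call the elements of $X_1\times\dots\times X_{d-1}$ \emph{rows} and those of $X_d$ \emph{columns}. A small processor is \emph{regular} if it has no sampled defect. After stage $i$, the sampled zone of a regular processor $P_k$ is a product $Y_{k,i}\times J_{k,i}$ of a set of rows and a set of columns. These products are nested, and they are nonempty by (c). Hence the sets $Y_{k,i}$ and $J_{k,i}$ increase with $i$, and they do so strictly by (c).

Set $Y_{k,0}=J_{k,0}=\emptyset$, and choose $y_{k,i}\in Y_{k,i}\setminus Y_{k,i-1}$ for each $i$. The \emph{witnesses} of a column $j$ for $P_k$ are the $r$ tasks $(y_{k,i},j)$ with $T<i\le M$. We say that $j$ is \emph{plausible} for $P_k$ if each witness $(y_{k,i},j)$ is allocated in the slot that $P_k$ uses in stage $i$.

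Every $j\in J_{k,T}$ is plausible, and all its witnesses belong to $P_k$. If $j\notin J_{k,M}$ is plausible, its witnesses belong to other small processors. Each of these owns fewer than $\lambda$ witnesses, by the choice of the polynomials. So the witnesses have at least $r/\lambda\ge\lambda^4$ distinct owners.

There are at most $p^2$ pairs $(k,j)$ of this last kind. For each of them, $\lceil3p/\lambda^3\rceil$ independent uniform draws of a small processor avoid all the owners with probability at most $e^{-3\lambda}<p^{-2}$. So some set $\mathcal D$ of $O(p/\lambda^3)$ small processors contains an owner for every such pair. We add the irregular small processors to $\mathcal D$. By (a), its size remains $O(p/\lambda^3)$.

\emph{Encoding the small processors.} For each member of $\mathcal D$, we write its name, its $T$ bits of $\xi$, and the kept indices of its final cube. By (b), this takes $O(M\lambda^2)=O(\lambda^9)$ bits per member. Together with the defects, it determines the sampled zones of the members. For every other small processor $P_k$, we write $y_{k,1}$ and the $r$ rows $y_{k,i}$ with $i>T$, in $O(r\lambda)=O(\lambda^6)$ bits. The total length is $O(p\lambda^6)$.

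\emph{Decoding.} Let $P_k\notin\mathcal D$ be small. The decoder computes the set $J$ of columns that are plausible for $P_k$ and have no witness owned by a member of $\mathcal D$. By construction,
\[
J_{k,T}\subseteq J\subseteq J_{k,M}.
\]
All the tasks $(y_{k,1},j)$ with $j\in J$ therefore belong to $P_k$. For each $i\le T$, at least one of them is allocated in stage $i$, namely any one with $j\in J_{k,i}\setminus J_{k,i-1}$. Its slot reveals $\xi_{k,i}$. The decoder thus recovers all of $\xi$.
\end{proof}

The next lemma shows that this overhead comes from not knowing the future, since $\LB$ is very accurate on these sequences.

\begin{lemma}\label{lem.offline}
The loads of each $\sigma(\xi,q)$ admit an allocation of volume $\LB+O(Ln^{d-1})$.
\end{lemma}

\begin{proof}
Apart from that of the extra processor, each nonzero load is $m^d$, where $m$ is one of at most three multiples of $h$ and $m\le Lh\le n$. For each value of $m$ in turn, place cubes of side $m$ in consecutive layers of thickness $m$, with $\lfloor n/m\rfloor^{d-1}$ cubes per full layer. Stop when all cubes are placed or the next layer does not fit. Each placed processor costs exactly its term in $\LB$.

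If all cubes are placed, fewer than $(Lh)^d$ tasks remain. Otherwise, the remaining tasks lie in the margins of the layers, in at most three incomplete layers, and in a final gap of thickness less than $Lh$. In both cases, $O(Lhn^{d-1})$ tasks remain. They lie in $O(L(n/h)^{d-1})$ cubes of the grid of side $h$, and the number of unplaced processors with nonzero load satisfies the same bound. We serve these processors one after the other, emptying one grid cube at a time. This creates $O(L(n/h)^{d-1})$ pieces, each of cost at most $dh^{d-1}$.
\end{proof}

Lemmas~\ref{lem.encode} and~\ref{lem.offline} give our last result.

\begin{theorem}\label{th.lower}
Let $p$ be large and $s\ge(\log p)^9$. For every deterministic or randomized strategy, there is a fixed request sequence on which
\[
\E V\ge\LB+H(\log p)^{-40d},
\]
whereas some offline allocation with the same loads has volume $\LB+O(n^{d-1}(\log p)^{25})$. Together with Theorem~\ref{th.grow}, this shows that, for such $p$ and $s$,
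\[
\inf_{\text{strategies}}\ \max_{\text{sequences}}\ (\E V-\LB)=\frac H{(\log p)^{\Theta(1)}} .
\]
\end{theorem}

\section{Matrix Multiplication}
\label{matmul}

Consider the classical product $C=AB$ of two matrices of $n\times n$ blocks. Task $(i,j,l)$ adds $A_{i,l}B_{l,j}$ to $C_{i,j}$. In the model of~\cite{BM}, a processor receives once each block of $A$ and $B$ that it uses. It returns one partial sum for each block of $C$ that it updates. These three sets of blocks are the three projections of its zone, so the volume is $V$ with $d=3$.

For equal speeds, the leading terms of the two phase volumes computed in~\cite{BM} give a ratio of order $\beta^{2/3}+e^{-\beta}n/p^{1/3}$. Its minimum is of order $(\log(n^3/p))^{2/3}$. Theorems~\ref{th.steal}, \ref{th.grow} and~\ref{th.lower} give the following bounds instead.

\begin{corollary}
For matrix multiplication with $2\le p\le n^3$, let $\LB=3\sum_kw_k^{2/3}$. On every fixed request sequence, \steal has $V\le32\,\LB$, and \grow has
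\[
\E V\le\LB+O\Big(n^2p^{1/3}\big((\log p)^{-1/15}+(p/n^3)^{1/6}\big)\Big).
\]
If $p$ is large and $n\ge p^{1/3}(\log p)^9$, every strategy has $\E V\ge\LB+n^2p^{1/3}(\log p)^{-120}$ on some request sequence.
\end{corollary}

\section{Conclusion and perspectives}

The growing factor in the estimate of~\cite{BM} is not inherent to dynamic scheduling. A constant ratio is achievable for all loads. When loads are at most a constant times the average, an expected ratio tending to $1$ is achievable as $p$ and $n^d/p$ grow, under any speed variations that are independent of the scheduler. For large $p$ and $s\ge(\log p)^9$, the optimal worst-case overhead is $H$ divided by a power of $\log p$.

Several questions remain. The exponents in our two bounds are far apart, and \grow is an asymptotic construction for which we claim no gain at practical sizes. The ratios $32$ and $1+o(1)$ come from two different strategies, and it would be useful to obtain both from one. Finally, we do not know whether a deterministic strategy can reach ratio $1+o(1)$, or whether the assumption on loads can be weakened to $\max_kw_k=o(n^d)$ together with $p=o(\LB)$.

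\end{document}
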